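# A DCA for MPCCs in Hilbert spaces whose feasible limits are S-stationary under a linear independence condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a DC (Difference of Convex functions) algorithm for MPCCs in Hilbert spaces with convex side constraints and a $C^1$ DC objective that is bounded below. Each trial step solves two convex programs, inexactly. Every feasible accumulation point in norm is strongly stationary if it satisfies a condition which, in finite dimension, is implied by MPCC-LICQ. We apply the method to the optimal control of the obstacle problem with unconstrained distributed controls and a large enough penalty parameter. There, accumulation points exist and all of them are feasible and strongly stationary. The same holds for the outputs on finite element meshes, when the mesh size and the tolerance tend to zero, and the bound on the number of convex programs does not depend on the mesh.

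**Keywords:** Mathematical Programming with Complementarity Constraints; Difference of Convex functions; Strong stationarity; Obstacle problem

**Mathematics Subject Classification:** 90C33, 90C26, 49J40, 49M37, 65K10

## 1 Introduction

A Mathematical Program with Complementarity Constraints (MPCC) is an optimization problem in which two variables must belong to a pair of dual cones and be orthogonal. Bilevel models in economics lead to finitely many scalar constraints of this type. Contact and free boundary models lead to infinitely many. The standard example is the optimal control of the obstacle problem on a bounded open set $\mathcal O\subset\mathbb R^d$:

$$\begin{array}{ll}\min & \frac12\|y-y_d\|_{L^2}^2+\frac\gamma2\|x\|_{L^2}^2\\ \text{subject to} & x\in L^2(\mathcal O),\ y\in H_0^1(\mathcal O),\ z\in H^{-1}(\mathcal O),\\ & z=-\operatorname{div}\nabla y-x-e,\quad 0\le y\perp z\ge0,\end{array}\tag{1.1}$$

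where $y_d\in L^2(\mathcal O)$, $e\in H^{-1}(\mathcal O)$ and $\gamma>0$. Its local minimizers are strongly stationary (S-stationary) by the results of Mignot and Puel [14, 15]. Weaker notions of stationarity do not exclude descent directions.

In finite dimension, several methods exclude such directions. Fukushima and Tseng [5] treat linear complementarity constraints under a uniform LICQ. Nurkanović and Leyffer [16] reach B-stationary points under MPCC-MFCQ by solving linear programs with complementarity constraints. Birgin and Martínez [4] need no constraint qualification when the only other constraints are bounds. The SQP method of Benko and Gfrerer [2] is based on pairs of complementary branches. For semidefinite complementarity, the recent method [11] reaches M-stationary points.

Less is known in function spaces. The relaxation, smoothing, descent and bundle methods of [8, 19, 9, 7] lead to conditions of C- or Clarke type, and S-stationarity is obtained only under additional assumptions. Applying a finite-dimensional method to a discretization does not close this gap. Example 7.4 exhibits strict local minimizers of Galerkin problems whose limit is not S-stationary.

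The DC algorithm (DCA) of Pham Dinh and Le Thi [21] was applied to linear MPCCs in [12] and to MPCCs with convex side constraints by Maréchal [13]. Theorem 6.6 of [13] is set in finite dimension. It assumes a bounded constraint set, an error bound, a large penalty parameter and a finite set of critical points. Each outer iteration needs the limit of an infinite sequence, followed by up to $2^m$ convex programs when there are $m$ complementarity pairs. The final point is S-stationary provided that it is feasible and satisfies MPCC-LICQ. Feasibility is left open.

This article extends that theorem by means of a different DCA. The objective is $C^1$, DC and bounded below, and the side constraints are convex.

- Theorem 6.1 holds in any Hilbert space, for any closed convex cone and any positive penalty parameter. Every feasible accumulation point in norm satisfying a condition (Q), implied by MPCC-LICQ, is S-stationary. No boundedness, error bound or finiteness assumption is needed, and two convex programs replace the $2^m$.
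- Theorem 6.3 proves feasibility in the setting of [13], for a feasible starting point and a large penalty parameter, if the constraints are affine or MPCC-LICQ holds on the feasible set.
- Theorem 7.2 treats the control of coercive linear variational inequalities over cones, with unconstrained controls acting through a compact operator with dense range. This class contains (1.1). For a large penalty parameter, accumulation points exist and all of them are feasible and S-stationary. This remains true for Galerkin approximations, with a bound on the number of convex programs that does not depend on the mesh.

To our knowledge, no earlier method guarantees S-stationary limits for (1.1) without assumptions on the iterates or on the limit. In finite dimension and without (Q), the method of [16] gives B-stationarity, which we do not claim. We use the notion of S-stationarity of G. Wachsmuth [23]. It is the usual one for polyhedric cones, such as the orthant and the positive cone of $H_0^1$, but it is weaker for curved cones such as the semidefinite cone.

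Several ingredients are known. Deriving S-stationarity from two complementary branches and the uniqueness of a multiplier is done in [3, 23], and the density argument is due to Mignot [14]. Nearly active branches are used in [5, 17], and the relaxation of the complementarity product in [20, 8]. What we add is a convex enlargement of the two branches that involves no index sets. Tested at all scales, it gives a stopping criterion that passes to the limit, also under discretization.

Section 2 fixes the setting. Section 3 constructs the enlarged branches and Section 4 the convex subproblems. Section 5 characterizes S-stationarity and proves the passage to the limit. The algorithm is analyzed in Section 6 and applied to optimal control in Section 7.

## 2 Definitions and preliminary results

Let $X$ and $H$ be real Hilbert spaces and $W:=X\times H\times H$. For $w=(x,y,z)\in W$ we write $\pi w:=(y,z)$. Let $K\subset H$ be a closed convex cone, let $K^*:=\{z\mid\langle z,y\rangle\ge0\ \ \forall y\in K\}$, and set

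$$\Delta:=\{(y,z)\in K\times K^*\mid\langle y,z\rangle=0\}.$$

Given a closed convex set $C\subset W$, we study

$$\min f(w)\quad\text{subject to}\quad w\in C,\ \ \pi w\in\Delta.\tag{2.1}$$

The iterates will belong to a nonempty set $\Omega$, which is either $C$ or $C\cap(X\times K\times K^*)$. Throughout the article, $f=f_1-f_2$, where $f_1$ and $f_2$ are $C^1$ on $W$ and convex on $\Omega$, and $f$ is bounded below on $\Omega$. The letters $T$ and $N$ denote the tangent and normal cones of convex analysis, for which we refer to [1]. Accumulation points are always taken in norm.

We call **classical setting** that of [13]. There $X=\mathbb R^s$, $H=\mathbb R^m$, $K=\mathbb R_+^m$, $C=\{g\le0,\ h=0\}$ with $g_i$ convex and $C^1$ and $h$ affine, and $\Omega=C\cap\{y\ge0,\ z\ge0\}$.

At a feasible point $\bar w=(\bar x,\bar y,\bar z)$ we consider the convex cones

$$\begin{aligned}\mathcal C_1&:=T_{K^*}(\bar z)\cap\bar y^\perp=\{\nu\mid\langle\nu,y-\bar y\rangle\ge0\ \ \forall y\in K\cap\bar z^\perp\},\\ \mathcal C_2&:=T_K(\bar y)\cap\bar z^\perp=\{\nu\mid\langle\nu,z-\bar z\rangle\ge0\ \ \forall z\in K^*\cap\bar y^\perp\}.\end{aligned}\tag{2.2}$$

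The equalities follow from $(K\cap\bar z^\perp)^*=\operatorname{cl}(K^*+\mathbb R\bar z)=T_{K^*}(\bar z)$ and from the symmetric identity.

**Definition 2.1** ([23]). A feasible point $\bar w$ is **S-stationary** if there exists $\nu=(\nu_1,\nu_2)\in\mathcal C_1\times\mathcal C_2$ such that $(0,\nu)-\nabla f(\bar w)\in N_C(\bar w)$.

The cone $K$ is *polyhedric* if, at every point of $\Delta$, $\mathcal C_2$ is the closure of $(K+\mathbb R\bar y)\cap\bar z^\perp$. In that case $\mathcal C_1=\mathcal C_2^*$.

To state the constraint qualification, set

$$I_1:=\{d\mid\bar y\pm d\in K\},\qquad I_2:=\{d\mid\bar z\pm d\in K^*\}.$$

If $d\in I_1$, the numbers $\langle\bar z,\bar y\pm d\rangle$ are nonnegative and have sum zero, so $\bar y\pm d\in K\cap\bar z^\perp$. The same argument applies to $I_2$. Hence (2.2) gives

$$\mathcal C_1\subset I_1^\perp,\qquad\mathcal C_2\subset I_2^\perp.\tag{2.3}$$

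We also define the subspace

$$Z(\bar w):=\{\nu\in I_1^\perp\times I_2^\perp\mid(0,\nu)\in N_C(\bar w)-N_C(\bar w)\}.$$

**Definition 2.2.** Condition **(Q)** holds at a feasible point $\bar w$ if

(a) $N_\Omega(\bar w)\subset N_C(\bar w)-\{0\}\times(K^*\cap\bar y^\perp)\times(K\cap\bar z^\perp)$;

(b) $\nu_1\in T_{K^*}(\bar z)$ for every $\nu\in Z(\bar w)$.

Part (a) is automatic if $\Omega=C$, and part (b) holds if $Z(\bar w)=\{0\}$. Recall that MPCC-LICQ is the linear independence of the gradients of $h$ and of the active constraints among $g\le0$, $y\ge0$, $z\ge0$.

**Lemma 2.3.** *In the classical setting, MPCC-LICQ at $\bar w$ implies (Q), and Definition 2.1 is then the usual definition of S-stationarity.*

*Proof.* Under MPCC-LICQ, the cones $N_C(\bar w)$ and $N_\Omega(\bar w)$ are given by the usual Lagrange multiplier formulas, which proves (a). We have $\nu\in I_1^\perp\times I_2^\perp$ exactly when $\nu_{1,i}=0$ for $\bar y_i>0$ and $\nu_{2,i}=0$ for $\bar z_i>0$. A nonzero element of $Z(\bar w)$ would thus give a linear dependence between active gradients, so $Z(\bar w)=\{0\}$. Finally, $\nu\in\mathcal C_1\times\mathcal C_2$ adds to these equalities the conditions $\nu_{1,i},\nu_{2,i}\ge0$ for $\bar y_i=\bar z_i=0$. $\square$

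In the classical setting, (b) only asks that the biactive components of $\nu_1$ vanish. It is therefore in the spirit of the partial MPEC-LICQ of [24].

## 3 Generalities about the complementarity set

Let $P_K$ be the projection onto $K$, and define

$$M(y,z):=\big(P_K(y-z),\ P_K(y-z)-(y-z)\big).$$

By Moreau's decomposition, $M$ is a continuous map from $H\times H$ onto $\Delta$ that fixes every point of $\Delta$.

**Lemma 3.1.** *If $b=(y,z)\in K\times K^*$, then $\|M(b)-b\|^2\le2\langle y,z\rangle$.*

*Proof.* Write $M(b)=(y^+,z^+)$. Then $y-y^+=z-z^+=:d$, and

$$\|d\|^2=\langle y-y^+,z-z^+\rangle=\langle y,z\rangle-\langle y,z^+\rangle-\langle y^+,z\rangle\le\langle y,z\rangle.\qquad\square$$

With a point $a=(p,q)\in\Delta$ we associate two closed convex subsets of $\Delta$ that contain $a$:

$$\begin{aligned}\Delta_1(a)&:=(K\cap q^\perp)\times\big(K^*\cap(2q-K^*)\big),\\ \Delta_2(a)&:=\big(K\cap(2p-K)\big)\times(K^*\cap p^\perp).\end{aligned}$$

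In the classical setting, near $a$, the set $\Delta_1(a)$ is the branch on which $z_i=0$ for every biactive index $i$, and $\Delta_2(a)$ is the branch on which $y_i=0$ for every such index. These sets depend discontinuously on $a$. For $\tau>0$ we therefore introduce the **enlarged branches**

$$\begin{aligned}\Delta_1^\tau(a)&:=\{(y,z)\in K\times K^*\mid\|y\|\le1+\|p\|,\ \ 2\langle y,q\rangle+(1+\|p\|)\operatorname{dist}(2q-z,K^*)\le\tau^2\},\\ \Delta_2^\tau(a)&:=\{(y,z)\in K\times K^*\mid\|z\|\le1+\|q\|,\ \ 2\langle p,z\rangle+(1+\|q\|)\operatorname{dist}(2p-y,K)\le\tau^2\}.\end{aligned}$$

They are closed and convex, and they contain $a$.

**Lemma 3.2.** *If $b\in\Delta_i^\tau(a)$ with $i\in\{1,2\}$, then $\|M(b)-b\|\le\sqrt2\,\tau$.*

*Proof.* Let $b=(y,z)\in\Delta_1^\tau(a)$. Write $2q-z=k+r$ with $k\in K^*$ and $\|r\|=\operatorname{dist}(2q-z,K^*)$. Then

$$\langle y,z\rangle=2\langle y,q\rangle-\langle y,k\rangle-\langle y,r\rangle\le2\langle y,q\rangle+(1+\|p\|)\|r\|\le\tau^2,$$

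and Lemma 3.1 applies. The case $i=2$ is symmetric. $\square$

## 4 Reformulation of the MPCC and convex subproblems

Fix $\mu>0$. We penalize the distance to $\Delta$ through the merit function

$$F(w,a):=f(w)+\mu\|\pi w-a\|,\qquad(w,a)\in\Omega\times\Delta.$$

As in every DCA, we linearize $f_2$ at the current point $w\in\Omega$:

$$\varphi_w(w'):=f_1(w')-f_2(w)-\langle\nabla f_2(w),w'-w\rangle.$$

On $\Omega$, the function $\varphi_w$ is convex and majorizes $f$. It has the same value and the same gradient as $f$ at $w$. For $i=1,2$, consider the convex program

$$v_i(w,a,\tau):=\inf\big\{\varphi_w(w')+\mu\|\pi w'-b\|\ \big|\ w'\in\Omega,\ b\in\Delta_i^\tau(a)\big\}.\tag{4.1}$$

The pair $(w,a)$ is feasible for it, so $\inf_\Omega f\le v_i(w,a,\tau)\le F(w,a)$. By Lemma 3.2, every feasible pair $(w',b)$ of (4.1) satisfies

$$F(w',M(b))\le\varphi_w(w')+\mu\|\pi w'-b\|+\sqrt2\,\mu\tau.\tag{4.2}$$

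**Definition 4.1.** Let $\varepsilon\ge0$. A pair $(w,a)\in\Omega\times\Delta$ is **$\varepsilon$-stationary** if

$$v_i(w,a,\tau)\ge F(w,a)-4\mu\tau$$

for $i=1,2$ and for every $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau>\varepsilon$.

The inequality is required at all the scales above $\varepsilon$, and not only at the smallest one. This is what allows the passage to the limit in Theorem 5.4.

## 5 A characterization of strong stationarity and its stability

We call a pair $(\bar w,\bar a)\in\Omega\times\Delta$ **branch-optimal** if, for $i=1,2$, it minimizes the convex function

$$(w,b)\mapsto\varphi_{\bar w}(w)+\mu\|\pi w-b\|\quad\text{over }\Omega\times\Delta_i(\bar a).$$

**Lemma 5.1.** *If $(\bar w,\bar a)$ is branch-optimal, then for $i=1,2$ there exists $\nu^i\in H\times H$ such that*

$$(0,\nu^i)-\nabla f(\bar w)\in N_\Omega(\bar w),\qquad\langle\nu^i,b-\bar a\rangle\ge0\ \ \forall b\in\Delta_i(\bar a),\qquad\langle\nu^i,\bar a-\pi\bar w\rangle=\mu\|\pi\bar w-\bar a\|.$$

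*Proof.* By differentiation along segments, $(\bar w,\bar a)$ also minimizes $\langle\nabla f(\bar w),w\rangle+\mu\|\pi w-b\|$ over $\Omega\times\Delta_i(\bar a)$. This convex function is finite and continuous, so the sum and chain rules apply. They give a subgradient $\xi$ of $\mu\|\cdot\|$ at $\pi\bar w-\bar a$ such that $-\nabla f(\bar w)-(0,\xi)\in N_\Omega(\bar w)$ and $\xi\in N_{\Delta_i(\bar a)}(\bar a)$. Take $\nu^i:=-\xi$. $\square$

**Theorem 5.2.** *Let $\bar w$ be feasible for (2.1).*

1. *If $\bar w$ is S-stationary with a multiplier of norm at most $\mu$, then $(\bar w,\pi\bar w)$ is branch-optimal.*
2. *If $(\bar w,\pi\bar w)$ is branch-optimal and (Q) holds at $\bar w$, then $\bar w$ is S-stationary.*

*Proof.* 1. Let $\nu$ be the multiplier, $w\in\Omega$ and $b\in\Delta_i(\pi\bar w)$. Both branches are contained in $(K\cap\bar z^\perp)\times(K^*\cap\bar y^\perp)$, so $\langle\nu,b-\pi\bar w\rangle\ge0$ by (2.2). Therefore

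$$\varphi_{\bar w}(w)-f(\bar w)\ge\langle\nabla f(\bar w),w-\bar w\rangle\ge\langle\nu,\pi w-\pi\bar w\rangle\ge-\mu\|\pi w-b\|.$$

2. Let $\nu^1,\nu^2$ be given by Lemma 5.1. We have

$$\Delta_1(\pi\bar w)=(K\cap\bar z^\perp)\times(\bar z+I_2),\qquad\Delta_2(\pi\bar w)=(\bar y+I_1)\times(K^*\cap\bar y^\perp),$$

and the sets $I_1$, $I_2$ are symmetric. By (2.2), it follows that

$$\nu^1\in\mathcal C_1\times I_2^\perp,\qquad\nu^2\in I_1^\perp\times\mathcal C_2.\tag{5.1}$$

By (Q)(a), we can add to each $\nu^i$ an element of $(K^*\cap\bar y^\perp)\times(K\cap\bar z^\perp)$ so that $(0,\nu^i)-\nabla f(\bar w)\in N_C(\bar w)$. The added element belongs to $\mathcal C_1\times\mathcal C_2$, so (5.1) is preserved, in view of (2.3).

Now (2.3) and (5.1) give $\nu^2-\nu^1\in Z(\bar w)$. By (Q)(b),

$$\nu_1^2=\nu_1^1+(\nu_1^2-\nu_1^1)\in T_{K^*}(\bar z).$$

Moreover $\nu_1^2\perp\bar y$, because $\bar y\in I_1$. Hence $\nu^2\in\mathcal C_1\times\mathcal C_2$, and $\bar w$ is S-stationary. $\square$

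We next allow the problem to vary.

**Definition 5.3.** An **approximation** of (2.1) is a sequence of problems $(P_n)$ of the same form, posed in closed subspaces $X_n\subset X$ and $H_n\subset H$, with the same functions $f_1,f_2$ and with sets $\Omega_n$ and $K_n$. The dual cone $K_n^*$ is taken in $H_n$. We require that every element of $\Omega$, $K$ or $K^*$ be the norm limit of a sequence whose $n$-th term lies in $\Omega_n$, $K_n$ or $K_n^*$, respectively.

The constant sequence equal to (2.1) is an approximation.

**Theorem 5.4.** *Let $(P_n)$ be an approximation of (2.1). Let $(w^n,a^n)$ be $\varepsilon_n$-stationary for $(P_n)$, with the same $\mu$ for all $n$ and with $\varepsilon_n\to0$. Assume that $w^n\rightharpoonup\bar w\in\Omega$ weakly, and that*

$$a^n\to\bar a\in\Delta,\qquad f_2(w^n)\to f_2(\bar w),\qquad\nabla f_2(w^n)\to\nabla f_2(\bar w)$$

*in norm. Then $\limsup_nF(w^n,a^n)\le F(\bar w,\bar a)$. If in addition $w^n\to\bar w$ in norm, then $(\bar w,\bar a)$ is branch-optimal.*

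*Proof.* Write $a^n=(p^n,q^n)$ and $\bar a=(\bar p,\bar q)$. Let $w'\in\Omega$ and $b=(y',z')\in\Delta_1(\bar a)$ with $\|b-\bar a\|<1$. Since $2\bar q-z'\in K^*$, we can choose $w_n'\in\Omega_n$, $y_n'\in K_n$ and $z_n',z_n''\in K_n^*$ such that

$$w_n'\to w',\qquad y_n'\to y',\qquad z_n'\to z',\qquad z_n''\to2\bar q-z'.$$

Then $\|y_n'\|\le1+\|p^n\|$ for large $n$, and

$$\langle y_n',q^n\rangle\to\langle y',\bar q\rangle=0,\qquad\operatorname{dist}(2q^n-z_n',K_n^*)\le\|2q^n-z_n'-z_n''\|\to0.$$

Fix $\tau=2^{-l}$. For large $n$ we have $\tau>\varepsilon_n$, and $b_n:=(y_n',z_n')$ belongs to the set $\Delta_1^\tau(a^n)$ of $(P_n)$. Hence

$$F(w^n,a^n)\le\varphi_{w^n}(w_n')+\mu\|\pi w_n'-b_n\|+4\mu\tau.$$

Since $\nabla f_2(w^n)$ converges in norm and $w_n'-w^n$ converges weakly, we have $\varphi_{w^n}(w_n')\to\varphi_{\bar w}(w')$. Letting $n\to\infty$ and then $l\to\infty$, we obtain

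$$\limsup_nF(w^n,a^n)\le\varphi_{\bar w}(w')+\mu\|\pi w'-b\|.\tag{5.2}$$

The symmetric argument proves (5.2) for $b\in\Delta_2(\bar a)$ with $\|b-\bar a\|<1$.

The choice $(w',b)=(\bar w,\bar a)$ gives the first assertion. If $w^n\to\bar w$ in norm, the left-hand side of (5.2) equals $F(\bar w,\bar a)$. Then $(\bar w,\bar a)$ is a local minimizer of the two convex problems that define branch-optimality, and hence a global one. $\square$

## 6 A DCA for MPCC

### 6.1 The algorithm and its convergence

**DCA with two enlarged branches (DCA2-MPCC)**

**Step 0:** Choose $\mu>0$ and $w^0\in\Omega$. Set $a^0:=M(\pi w^0)$ and $k:=0$.

**Step 1:** Set $\tau:=1$.

**Step 2:** For $i=1,2$, find a feasible pair $(w_i,b_i)$ of (4.1) at $(w^k,a^k,\tau)$ whose value is at most $v_i(w^k,a^k,\tau)+\mu\tau$. If

$$F(w_i,M(b_i))\le F(w^k,a^k)-\mu\tau\tag{6.1}$$

for some $i$, set $\tau_k:=\tau$ and $(\tilde w^k,\tilde a^k):=(w_i,M(b_i))$, and go to Step 3. Otherwise halve $\tau$ and repeat Step 2.

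**Step 3:** Choose $(w^{k+1},a^{k+1})\in\Omega\times\Delta$ such that

$$F(w^{k+1},a^{k+1})\le F(\tilde w^k,\tilde a^k),\qquad\|\pi w^{k+1}-a^{k+1}\|\le\|\pi w^{k+1}-M(\pi w^{k+1})\|.$$

Increase $k$ by one and go to Step 1.

The *default choice* in Step 3 is $w^{k+1}:=\tilde w^k$, with $a^{k+1}$ the closer to $\pi\tilde w^k$ of the two points $\tilde a^k$ and $M(\pi\tilde w^k)$. If Step 2 is repeated forever at iteration $k$, we set $\tau_l:=0$ and $(w^l,a^l):=(w^k,a^k)$ for all $l\ge k$. The pairs required in Step 2 exist because the values $v_i$ are finite.

**Theorem 6.1.** *Under the assumptions of Section 2, let $\mu>0$ be arbitrary and set $D:=(F(w^0,a^0)-\inf_\Omega f)/\mu$. The following statements hold.*

1. *Each pair $(w^k,a^k)$ is $\tau_k$-stationary, and $\sum_k\tau_k\le D$. For $\varepsilon\in(0,1)$, the algorithm certifies that an iterate is $\varepsilon$-stationary after at most*
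$$2\left(1+\frac D\varepsilon\right)\Big\lceil\log_2\frac1\varepsilon\Big\rceil$$
*programs (4.1).*
2. *Every feasible accumulation point of $(w^k)$ at which (Q) holds is S-stationary.*
3. *If $f_1$ is strongly convex on $\Omega$ and the default choice is used, then $\|w^{k+1}-w^k\|\to0$. If moreover $(w^k)$ is relatively compact and its set of accumulation points has an isolated point, then the whole sequence converges.*

*Proof.* Write $F_k:=F(w^k,a^k)$.

1. Suppose that (6.1) fails for $i$ at the scale $\tau$. By (4.2),

$$F_k-\mu\tau<F(w_i,M(b_i))\le v_i(w^k,a^k,\tau)+(1+\sqrt2)\mu\tau,$$

so that $v_i(w^k,a^k,\tau)\ge F_k-4\mu\tau$. All the scales larger than $\tau_k$ fail for both values of $i$. Hence $(w^k,a^k)$ is $\tau_k$-stationary. Summing the inequalities $F_{k+1}\le F_k-\mu\tau_k$ gives $\sum_k\tau_k\le D$.

Consequently, at most $D/\varepsilon$ iterations have $\tau_k>\varepsilon$. There are $\lceil\log_2(1/\varepsilon)\rceil$ scales larger than $\varepsilon$, and each costs two programs. The first iteration at which they all fail provides the certificate.

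2. Let $w^{k_n}\to\bar w$ with $\pi\bar w\in\Delta$. The map $M$ is continuous and fixes $\pi\bar w$, so the second inequality of Step 3 gives $a^{k_n}\to\pi\bar w$. By item 1, $\tau_{k_n}\to0$. Theorem 5.4, applied to the constant approximation, shows that $(\bar w,\pi\bar w)$ is branch-optimal. Theorem 5.2 then gives the result.

3. We may assume that $\tau_k>0$ for all $k$. Let $\gamma$ be the modulus of strong convexity. Let $(\tilde w^k,b)$ be the pair accepted at iteration $k$, and let $\phi$ be its value in (4.1). The midpoint of $(\tilde w^k,b)$ and $(w^k,a^k)$ is feasible for (4.1). Therefore

$$\phi-\mu\tau_k\le v_i(w^k,a^k,\tau_k)\le\frac{\phi+F_k}2-\frac\gamma8\|\tilde w^k-w^k\|^2.$$

By (4.2), $\phi\ge F_{k+1}-\sqrt2\mu\tau_k$. Hence

$$\frac\gamma8\|\tilde w^k-w^k\|^2\le\frac12(F_k-F_{k+1})+2\mu\tau_k\longrightarrow0.\tag{6.2}$$

A relatively compact sequence whose steps tend to zero has a connected set of accumulation points. If this set has an isolated point, it is a singleton. $\square$

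**Remark 6.2.** For a prescribed accuracy $\varepsilon=2^{-r}$, the logarithmic factor can be removed. Try the scales in the increasing order $2\varepsilon,4\varepsilon,\dots,1$, start again after each success, and stop when they all fail. A success at the $l$-th scale costs $2l$ programs and lowers $F$ by at least $2^l\mu\varepsilon\ge2l\mu\varepsilon$. The total is thus at most $D/\varepsilon+2r$ programs.

### 6.2 Feasibility in the classical setting

By Lemma 2.3, item 2 of Theorem 6.1 applies under MPCC-LICQ. The next result gives conditions under which its feasibility hypothesis is automatic.

**Theorem 6.3.** *Consider the classical setting with $\Omega$ bounded. Assume that $g$ is affine, or that MPCC-LICQ holds at every feasible point. Then there exists $\mu_0$ such that, for every $\mu>\mu_0$ and every feasible $w^0$, all the accumulation points of $(w^k)$ are feasible. Those satisfying MPCC-LICQ are S-stationary.*

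*Proof.* For $I\subset\{1,\dots,m\}$, set

$$D_I:=\{(y,z)\ge0\mid y_i=0\ \ \forall i\in I,\ \ z_i=0\ \ \forall i\notin I\},\qquad\Omega_I:=\{w\in\Omega\mid\pi w\in D_I\}.$$

There exists $\beta>0$ such that, whenever $\Omega_I\ne\emptyset$,

$$\operatorname{dist}(w,\Omega_I)\le\beta\operatorname{dist}(\pi w,D_I)\qquad\forall w\in\Omega.\tag{6.3}$$

If $g$ is affine, this is Hoffman's bound [10]. Otherwise the system defining $\Omega_I$ satisfies LICQ at each of its solutions. Then (6.3) holds near each of them by [18], and on all of $\Omega$ by compactness.

Let $\delta>0$ be the smallest distance between the compact set $\pi\Omega$ and a set $D_I$ with $\Omega_I=\emptyset$. If there is no such set, let $\delta:=+\infty$. Put $L:=\max_\Omega\|\nabla f\|$ and

$$\mu_0:=\max\{L\beta,\ (\max_\Omega f-\min_\Omega f)/\delta\}.$$

Since $F(w^k,a^k)\le f(w^0)$, the sequence $(a^k)$ is bounded. Any accumulation point $\bar w$ of $(w^k)$ is therefore part of an accumulation pair $(\bar w,\bar a)$. This pair is branch-optimal by Theorem 5.4, and $r:=\|\pi\bar w-\bar a\|$ satisfies $r<\delta$.

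Write $\bar a=(\bar p,\bar q)$ and take $I:=\{i\mid\bar q_i>0\}$. The convex sets $D_I$ and $\Delta_1(\bar a)$ coincide near $\bar a$. Thus the vector $\nu^1$ of Lemma 5.1 satisfies $\langle\nu^1,b-\bar a\rangle\ge0$ for all $b\in D_I$. Since $r<\delta$, the set $\Omega_I$ is nonempty, and (6.3) gives $w'\in\Omega_I$ with $\|w'-\bar w\|\le\beta r$. Then

$$L\beta r\ge\langle\nabla f(\bar w),w'-\bar w\rangle\ge\langle\nu^1,\pi w'-\bar a\rangle+\langle\nu^1,\bar a-\pi\bar w\rangle\ge\mu r.$$

As $\mu>L\beta$, we get $r=0$, so $\bar w$ is feasible. The last assertion follows from Theorem 6.1 and Lemma 2.3. $\square$

## 7 Application to the optimal control of variational inequalities

We now consider

$$\min\ j(y)+\frac\gamma2\|x\|^2\quad\text{subject to}\quad z=Ay-Bx-e,\quad(y,z)\in\Delta,\tag{7.1}$$

where $\gamma>0$ and $e\in H$, under the following hypotheses.

$(\mathcal H_1)$ The operator $A:H\to H$ is linear and bounded, and $\langle Ay,y\rangle\ge\kappa\|y\|^2$ for some $\kappa>0$.

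$(\mathcal H_2)$ The operator $B:X\to H$ is linear and compact, and its range is dense.

$(\mathcal H_3)$ The function $j=j_1-j_2$ is nonnegative and Lipschitz on bounded sets, and $j_1,j_2$ are convex and $C^1$.

We take $\Omega=C=\{z=Ay-Bx-e\}$, $f_1(w)=j_1(y)+\frac\gamma2\|x\|^2$ and $f_2(w)=j_2(y)$. Then $N_C=\{(B^*\lambda,-A^*\lambda,\lambda)\mid\lambda\in H\}$. Hence a feasible point $\bar w$ is S-stationary if and only if there exists $\lambda$ such that

$$\gamma\bar x+B^*\lambda=0,\qquad\lambda\in\mathcal C_2,\qquad\nabla j(\bar y)-A^*\lambda\in\mathcal C_1.\tag{7.2}$$

Since $B^*$ is injective, $Z(\bar w)=\{0\}$. Thus (Q) holds at every feasible point.

By Stampacchia's theorem, each control $x$ determines a unique feasible point $R(x)=(x,S(x),AS(x)-Bx-e)$. The map $R$ is Lipschitz, and $\|S(x)\|\le\|Bx+e\|/\kappa$.

A **Galerkin scheme** consists of closed subspaces $X_n\subset X$ and $H_n\subset H$, and of closed convex cones $K_n\subset K\cap H_n$. We require that the orthogonal projections $\Pi_n$ onto $X_n$ and $\Pi_n'$ onto $H_n$ converge pointwise to the identity, and that $\operatorname{dist}(y,K_n)\to0$ for every $y\in K$. Problem $(P_n)$ is (7.1) posed in these spaces, with the cone $K_n$ and the equation $z=\Pi_n'(Ay-Bx-e)$.

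These problems form an approximation in the sense of Definition 5.3. Indeed, $\Pi_n'z\in K_n^*$ for every $z\in K^*$, and any $(x,y,z)\in\Omega$ is the limit of the points

$$\big(\Pi_nx,\ \Pi_n'y,\ \Pi_n'(A\Pi_n'y-B\Pi_nx-e)\big)\in\Omega_n.$$

Fix a number $J\ge\sup\{j(y)\mid\|y\|\le\|e\|/\kappa\}$. The control $x=0$ then gives a feasible point with $f\le J$, in (7.1) and in every $(P_n)$. Set

$$\theta:=1+\frac{1+\|A\|}\kappa,\qquad\rho:=\frac{\|B\|\sqrt{2J/\gamma}+\|e\|}\kappa+\theta J,\qquad\mu_1:=\max\{1,L\theta\},$$

where $L$ is a Lipschitz constant of $j$ on the closed ball of center $0$ and radius $\rho$.

**Lemma 7.1.** *Let $\mu\ge\mu_1$, and let $(w,a)\in\Omega\times\Delta$ satisfy $F(w,a)\le J$. Then $f(R(x))\le F(w,a)$, where $w=(x,y,z)$. The same holds for every $(P_n)$.*

*Proof.* Write $a=(p,q)$ and $R(x)=(x,\hat y,\hat z)$. Since $a$ and $(\hat y,\hat z)$ belong to $\Delta$, we have $\langle q-\hat z,p-\hat y\rangle\le0$. Moreover,

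$$q-\hat z=(q-z)+A(y-p)+A(p-\hat y).$$

By $(\mathcal H_1)$, it follows that $\kappa\|p-\hat y\|\le\|q-z\|+\|A\|\|y-p\|$. Hence $\|y-\hat y\|\le\theta\|\pi w-a\|$.

The inequality $F(w,a)\le J$ gives $\|x\|\le\sqrt{2J/\gamma}$ and $\|\pi w-a\|\le J$. So $y$ and $\hat y$ have norm at most $\rho$, and

$$j(\hat y)\le j(y)+L\theta\|\pi w-a\|\le j(y)+\mu\|\pi w-a\|.$$

The operators of $(P_n)$ satisfy the same bounds, so the argument applies to $(P_n)$. $\square$

We run DCA2-MPCC from a feasible point with $f\le J$. In Step 3 we take $w^{k+1}:=R(\tilde x^k)$ and $a^{k+1}:=\pi w^{k+1}$, where $\tilde x^k$ is the control of $\tilde w^k$. By Lemma 7.1 this choice is admissible for $\mu\ge\mu_1$, and all the iterates are feasible.

**Theorem 7.2.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$ and let $\mu\ge\mu_1$.*

1. *The sequence $(w^k)$ generated for (7.1) is relatively compact, and all its accumulation points are feasible and S-stationary. If one of them is isolated among the S-stationary points, the whole sequence converges.*
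2. *Consider a Galerkin scheme and any sequence $\varepsilon_n\to0$ in $(0,1)$. Run the algorithm on $(P_n)$ until an iterate $w^n$ is certified to be $\varepsilon_n$-stationary. This requires at most*
$$2\left(1+\frac J{\mu\varepsilon_n}\right)\Big\lceil\log_2\frac1{\varepsilon_n}\Big\rceil$$
*programs (4.1), whatever the dimensions of $X_n$ and $H_n$. The sequence $(w^n)$ is relatively compact, and all its accumulation points are feasible and S-stationary for (7.1).*

*Proof.* The bound in item 2 follows from Theorem 6.1, since $D\le J/\mu$.

We prove the assertions on accumulation points together. In both cases we have points $w^n=(x^n,y^n,z^n)$, feasible for $(P_n)$, such that $f(w^n)\le J$ and $(w^n,\pi w^n)$ is $\varepsilon_n$-stationary with $\varepsilon_n\to0$. In item 1 the scheme is constant and $\varepsilon_n=\tau_n$.

*Step 1: convergence of the states.* The sequences $(x^n)$ and $(y^n)$ are bounded. From any subsequence we can therefore extract a further one, not relabeled, with $x^n\rightharpoonup\bar x$. By $(\mathcal H_2)$, $Bx^n\to B\bar x$.

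Let $\bar w=(\bar x,\bar y,\bar z):=R(\bar x)$, and choose $v^n\in K_n$ with $v^n\to\bar y$. The bounded sequence $r^n:=Ay^n-Bx^n-e$ satisfies $\langle r^n,y^n\rangle=0$ and $\langle r^n,v^n\rangle\ge0$. Since $y^n\in K$ and $\bar z\in K^*$, we have

$$\langle r^n-\bar z,y^n-\bar y\rangle=-\langle r^n,\bar y\rangle-\langle\bar z,y^n\rangle\le\langle r^n,v^n-\bar y\rangle.$$

Consequently,

$$\kappa\|y^n-\bar y\|^2\le\langle r^n,v^n-\bar y\rangle+\langle B(x^n-\bar x),y^n-\bar y\rangle\longrightarrow0.$$

Thus $y^n\to\bar y$, $r^n\to\bar z$ and $z^n=\Pi_n'r^n\to\bar z$.

*Step 2: convergence of the controls.* The function $f_2$ depends only on $y$, so the hypotheses of Theorem 5.4 hold with $a^n=\pi w^n$. It gives $\limsup f(w^n)\le f(\bar w)$. Since $j(y^n)\to j(\bar y)$, we get $\limsup\|x^n\|\le\|\bar x\|$. Together with the weak convergence, this implies $x^n\to\bar x$. We have proved that the original sequence is relatively compact and that its accumulation points are feasible.

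*Step 3: stationarity.* By the second assertion of Theorem 5.4, $(\bar w,\pi\bar w)$ is branch-optimal for every accumulation point $\bar w$. Condition (Q) holds at $\bar w$, so $\bar w$ is S-stationary by Theorem 5.2.

*Step 4: convergence of the whole sequence in item 1.* The function $f_1$ is strongly convex in $x$, and $x^{k+1}=\tilde x^k$. The proof of (6.2), with $x$ in place of $w$, gives $\|x^{k+1}-x^k\|\to0$. Since $R$ is Lipschitz, $\|w^{k+1}-w^k\|\to0$. The set of accumulation points is therefore connected, and the last assertion of item 1 follows. $\square$

**Corollary 7.3.** *Theorem 7.2 applies to the obstacle control problem (1.1). At every accumulation point, the reduced cost $x\mapsto f(R(x))$ has a nonnegative derivative in every direction. If $\mathcal O$ is polyhedral, item 2 applies to continuous piecewise linear states and piecewise constant controls on shape-regular meshes whose size tends to zero.*

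*Proof.* Take $X=L^2(\mathcal O)$ and $H=H_0^1(\mathcal O)$ with the inner product $\int\nabla y\cdot\nabla v$, and identify $H^{-1}(\mathcal O)$ with $H$. Let $K$ be the cone of nonnegative functions and $A$ the identity, and define $B$ by $\langle Bx,v\rangle=\int xv$. Then $B^*$ is the embedding of $H_0^1$ into $L^2$, which is compact and injective. Hypotheses $(\mathcal H_1)$–$(\mathcal H_3)$ follow, with $j_2=0$. The approximation properties of the finite element spaces and of $K_n:=K\cap H_n$ are classical [6].

By [14], $K$ is polyhedric and $S$ is directionally differentiable. Its derivative $d$ at $\bar x$ in a direction $u$ satisfies $d\in\mathcal C_2$ and $Ad-Bu\in\mathcal C_2^*=\mathcal C_1$. By (7.2), the derivative of the reduced cost is

$$\langle\nabla j(\bar y),d\rangle+\gamma\langle\bar x,u\rangle=\langle\nabla j(\bar y)-A^*\lambda,d\rangle+\langle\lambda,Ad-Bu\rangle\ge0.\qquad\square$$

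Item 2 of Theorem 7.2 imposes no relation between $\varepsilon_n$ and the mesh size. The following example shows that its conclusion fails if $\varepsilon_n$-stationarity is replaced by exact S-stationarity, or even by strict local optimality, for the discrete problems.

**Example 7.4.** Let $X=H=\ell^2$, let $K$ be the cone of nonnegative sequences, let $A$ be the identity and let $\gamma=1$. Define

$$(Bx)_1:=x_1+\sum_{i\ge2}2^{-i}x_i,\qquad(Bx)_i:=2^{-i}x_i\ \ (i\ge2),\qquad e:=\left(-\tfrac1{56},0,0,\dots\right).$$

Let $j(y):=\frac12\|y-y_d\|^2$, with $(y_d)_1=1$ and $(y_d)_i=2^{-i}+8^{-i}$ for $i\ge2$. Hypotheses $(\mathcal H_1)$–$(\mathcal H_3)$ hold, and $S(x)=(Bx+e)_+$. Let $X_n=H_n$ be the span of the first $n$ basis vectors, and let $K_n=K\cap H_n$.

Consider $x^n:=(0,4^{-2},\dots,4^{-n},0,\dots)$. Since $\sum_{i\ge2}8^{-i}=\frac1{56}$, we have $(Bx^n+e)_1<0$. Near $x^n$, the discrete state is thus given by $y_1=0$ and $y_i=2^{-i}x_i$ for $2\le i\le n$. The reduced cost is there a strictly convex quadratic function whose gradient vanishes at $x^n$. So $x^n$ is a strict local minimizer of $(P_n)$. It satisfies strict complementarity and is S-stationary.

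The sequence $(x^n)$ converges to a point $\bar x$ with $\bar x_1=\bar y_1=0$ and $\bar z=0$. The first equation of (7.2) forces $\lambda_1=0$. The first component of $\nabla j(\bar y)-A^*\lambda$ is then $-1$, whereas $\mathcal C_1\subset T_{K^*}(0)=K$. Hence the limit is not S-stationary.

## 8 Conclusion and future works

Two enlarged branches, tested at all scales, are enough to make the feasible accumulation points of a DCA S-stationary under (Q), in any Hilbert space. For problem (7.1), under $(\mathcal H_1)$–$(\mathcal H_3)$ and with $\mu\ge\mu_1$, feasibility, compactness and (Q) are automatic, and the result is stable under discretization.

Several questions remain. Our bounds count convex programs and not arithmetic operations, and we have not carried out numerical experiments. With control constraints, minimizers need not be S-stationary [22], and it would be useful to know how the two multipliers of Lemma 5.1 compare with M-stationarity in that case. Non-polyhedric cones would require an additional step that takes their curvature into account.
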